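# How Large Can the Null Model Be? Collinearity Testing and Gaussian Conversion in Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The collinearity test of Botev, Mathur, Moka and Penev allows $p>n$ candidate predictors, but its theory fixes the number $s$ of predictors in the null model. We let $s$ grow, in logistic and Poisson regression with a fixed design, a known bound on the linear predictor, and leverages of order $s/n$. Under the original conditions on $p$ and on the candidates, the test remains valid for $s=o(\sqrt{n\ln p})$, and an example shows that this order is sharp. Our main result shows that a modified test can go much further. If $s\le n/(\ln n)^{2+\delta}$ for some $\delta>0$, the response can be converted, without knowledge of the coefficients, into that of a Gaussian linear model with the same coefficients and a known constant variance. The total variation error is smaller than any power of $1/n$. For polynomially many candidates obeying the same leverage bound, this gives a valid test that detects one omitted predictor at the Gaussian rate. Finally, when $s\gg n/\ln n$, we construct a design on which no test detects an omitted coefficient of size $n^{-o(1)}$.

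**Keywords:** collinearity test, generalized linear models, nuisance parameters, comparison of experiments, minimax lower bound

## 1 Introduction

A test for omitted predictors must first account for the predictors that are already in the model. In the Gaussian linear model a projection does this exactly, however many there are. In other generalized linear models (GLMs), fitting the null model leaves a bias that grows with its size.

We consider logistic and Poisson regression with the canonical link and a deterministic design $\mathbf X=[\mathbf v_1,\dots,\mathbf v_p]\in\mathbb R^{n\times p}$. Throughout, the linear predictor $\boldsymbol\eta^*=\mathbf X\boldsymbol\beta^*$ satisfies
$$\|\boldsymbol\eta^*\|_\infty\le M \tag{1}$$
for a known constant $M>0$. Given a set $\mathcal S$ of $s$ linearly independent predictors, the null hypothesis is that $\mathcal A:=\{j\notin\mathcal S:\beta_j^*\ne0\}$ is empty. Botev, Mathur, Moka and Penev [1] test it using the largest collinearity between a candidate and the residual. They prove validity when $(\ln p)^4=o(n)$ and $s$ is fixed. Earlier work on a growing number of fitted parameters falls into three regimes.

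In the first, $s$ is small compared with $\sqrt n$, and the usual normal approximations hold [2, 3]. Gaussian approximation of the whole experiment has a similar range. Nonparametric GLMs are asymptotically equivalent to Gaussian regression above smoothness $1/2$ [4], which corresponds to an effective dimension below $\sqrt n$. Equivalences of this kind fail at smoothness $1/2$ [5].

In the second, $s$ lies between $\sqrt n$ and $n$. Standardized statistics can have a bias of order $s/\sqrt n$ [6], and logistic p-values can be nonuniform [7]. Iterated bias correction reaches dimension $n^a$, for any fixed $a<1$, for sufficiently smooth functionals. It requires an initial estimator with a suitable normal approximation [8].

In the third, $s$ is proportional to $n$. Sur and Candès [9] give exact asymptotic corrections for logistic regression with Gaussian random predictors.

This article determines the largest admissible $s$ for fixed designs with leverages of order $s/n$, up to a logarithmic factor. When $p>n$ is polynomial in $n$, the results are as follows.

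| Size of the null model | Conclusion |
|---|---|
| $s=o(\sqrt{n\ln n})$ | The test of [1] is valid. |
| $\sqrt{n\ln n}\ll s\ll n^{2/3}$ | Its Type 1 Error can tend to one. |
| $s\le n/(\ln n)^{2+\delta}$ | A modified test is valid and detects one omitted predictor at the Gaussian rate. |
| $n/\ln n\ll s\le n/4$ | On some designs, no test detects a coefficient of size $n^{-o(1)}$. |

The two positive statements also require that no candidate is concentrated on a few observations. The third row follows from our main result, which converts the GLM response into a Gaussian one. Any procedure for the Gaussian linear model can then be applied. To our knowledge, no such conversion was available for general fixed designs with $s\gg\sqrt n$. Related constructions are the rejection kernels of Lou, Bresler and Pananjady [10], which convert certain location models into others, and approximate co-sufficient sampling [11], which removes nuisance parameters by conditioning on a perturbed estimator.

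The results have two limitations. First, a factor $(\ln n)^{1+\delta}$ separates the last two rows, and we do not close this gap. Second, the conversion loses a large constant factor of information, so it is not intended as a practical algorithm.

Section 2 gives the threshold for the original test. Section 3 presents the conversion and the impossibility result, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 The Collinearity Test with a Growing Null Model

Let $b(x)=\ln(1+e^x)$ in the logistic model and $b(x)=e^x$ in the Poisson model. Put $\mu_i=b'(\eta_i^*)$ and $\mathbf D=\operatorname{diag}(b''(\eta_i^*))^{1/2}$. Let $\mathcal V_{\mathcal S}$ be the span of the null predictors, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf D\mathcal V_{\mathcal S}$. A hat denotes evaluation at the null maximum likelihood estimator (MLE). We assume that no candidate lies in $\mathcal V_{\mathcal S}$.

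By the score equations, the statistic of [1] can be written as
$$T_n=\max_{j\notin\mathcal S}nR_j^2,\qquad R_j=\frac{\mathbf v_j^\top(\mathbf Y-\hat{\boldsymbol\mu})}{\|\hat{\boldsymbol\Pi}^\perp\hat{\mathbf D}\mathbf v_j\|\,\|\hat{\mathbf D}^{-1}(\mathbf Y-\hat{\boldsymbol\mu})\|}.$$
The test rejects when $T_n\ge(1+\varepsilon)q$, where $q$ is the $1-\alpha/(p-s)$ quantile of the $\chi_1^2$ law. In the ranges considered below, $q\sim2\ln p$.

For a subspace $\mathcal V\subset\mathbb R^n$ with orthogonal projection $\mathbf P$, define the maximal leverage
$$\kappa(\mathcal V):=\max_i P_{ii}.$$
It is at least $\dim(\mathcal V)/n$. With $\mathbf d_j:=\boldsymbol\Pi^\perp\mathbf D\mathbf v_j/\|\boldsymbol\Pi^\perp\mathbf D\mathbf v_j\|$, consider the conditions
$$\kappa(\mathcal V_{\mathcal S})=O(s/n),\qquad \max_{j\notin\mathcal S}\|\mathbf d_j\|_\infty=O\big(\sqrt{(\ln p)/n}\big). \tag{2}$$
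The second is the Lindeberg condition used in [1, Theorem 2].

**Theorem 1 (Threshold for the collinearity test)** *Let $p>n$ and $(\ln p)^4/n\to0$. In both models the following hold.*

*(a) If the null hypothesis, (1) and (2) hold, and $s=o(\sqrt{n\ln p})$, then $\mathbb P[T_n\ge(1+\varepsilon)q]\to0$ for every $\varepsilon>0$.*

*(b) If $s/\sqrt{n\ln p}\to\infty$ and $s=o(n^{2/3})$, then there are designs and null parameters satisfying (1) and (2) for which $T_n/q\to\infty$ in probability.*

The failure in (b) comes from the classical first-order bias of the MLE [12], which is the product of skewness and leverage. It occurs when a candidate is correlated with the leverages of the null model.

## 3 Gaussian Conversion and Its Limit

As noted in [1], the null law of $R_j^2$ would be known exactly if the adjusted response were Gaussian. The next theorem shows that a Gaussian response can be constructed from the data.

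**Theorem 2 (Gaussian conversion)** *For all $M,\delta>0$ there are constants $c_*,\sigma>0$ with the following property. Let $n\ge3$, let $L\ge\ln n$, and let $\mathcal V\subset\mathbb R^n$ be any subspace with*
$$\kappa(\mathcal V)\,L^{2+\delta}\le c_*.$$
*In both models there is a randomized map $\mathbf Y\mapsto\tilde{\mathbf Z}$, depending only on $\mathcal V,M,\delta,L$, such that*
$$\mathrm{TV}\big(\operatorname{Law}(\tilde{\mathbf Z}),\,\mathcal N(\boldsymbol\eta^*,\sigma^2\mathbf I_n)\big)\le e^{-L}\qquad\text{for all }\boldsymbol\eta^*\in\mathcal V\cap[-M,M]^n.$$

Only the leverages of the design are restricted. The theorem compares the experiments in one direction and allows a constant loss of information, so it does not conflict with [5].

The construction has two parts. Suppose first that we already hold a Gaussian observation of $\boldsymbol\eta^*$. We show how to spend it to convert a fresh batch of responses into a Gaussian observation with a much higher precision. Adding noise brings the precision back down, and the step can be repeated.

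In reality we hold no such observation, so we start from a Gaussian vector with the wrong mean. The added noise then reduces the Kullback–Leibler divergence from the correct law by a constant factor in each round. After $O(L)$ rounds the wrong start has been forgotten.

**The modified test.**

For each candidate $j$, apply Theorem 2 to $\mathcal V_j:=\mathcal V_{\mathcal S}+\mathbb R\mathbf v_j$ with $L=2\ln p$, and call the output $\tilde{\mathbf Z}_j$. Let $\mathbf w_j$ be the component of $\mathbf v_j$ orthogonal to $\mathcal V_{\mathcal S}$, and define
$$\tilde T_n:=\max_{j\notin\mathcal S}\frac{\langle\mathbf w_j,\tilde{\mathbf Z}_j\rangle^2}{\sigma^2\|\mathbf w_j\|^2}.$$

**Corollary (Size and power)** *Assume (1), $p\ge n\ge3$, and $\max_j\kappa(\mathcal V_j)(2\ln p)^{2+\delta}\le c_*$. Under the null hypothesis, $\mathbb P[\tilde T_n>q]\le\alpha+1/p$. If $\mathcal A=\{j\}$, then*
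$$\mathbb P[\tilde T_n\le q]\le\Phi\big(\sqrt q-|\beta_j^*|\,\|\mathbf w_j\|/\sigma\big)+p^{-2}.$$

Indeed, whenever $\boldsymbol\eta^*\in\mathcal V_j$, the standardized inner product is within $p^{-2}$ in total variation of a normal variable with unit variance. Its mean is zero under the null, and $\beta_j^*\|\mathbf w_j\|/\sigma$ when $\mathcal A=\{j\}$. A union bound gives the first claim, and the $j$-th term alone gives the second.

When $\|\mathbf w_j\|^2\asymp n$, the test therefore detects coefficients of order $\sqrt{(\ln p)/n}$, as in the Gaussian model. If $p$ is polynomial in $n$ and the leverages are $O(s/n)$, it does so for $s\le n/(\ln n)^{2+\delta}$. To see this, apply the corollary with $\delta/2$.

**A limit for all tests.**

In the Gaussian linear model this detection rate persists when $s$ is proportional to $n$. For logistic and Poisson responses, some logarithmic loss in $s$ is unavoidable.

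**Theorem 3 (Impossibility beyond $n/\ln n$)** *Let $s\le n/4$ and $s(\ln n)/n\to\infty$. In both models there are designs with a candidate $j$ satisfying*
$$\kappa(\mathcal V_j)\le4s/n,\qquad\|\mathbf v_j\|_\infty=1,\qquad\|\mathbf w_j\|^2\ge n/8,$$
*and numbers $\beta_n$ with $|\beta_n|=n^{-o(1)}$, such that every test $\psi$ satisfies*
$$\sup_{\mathcal A=\emptyset}\mathbb E\psi+\sup_{\mathcal A=\{j\},\ \beta_j^*=\beta_n}\mathbb E(1-\psi)\ge1-o(1).$$
*Both suprema are over parameters obeying (1). In the logistic model with $s/n$ bounded below, for each $\varepsilon>0$ the same holds with $1-\varepsilon$ on the right and $|\beta_n|$ bounded away from zero.*

The undetectable signal has squared norm $n^{1-o(1)}$, whereas a squared norm of order $\ln p$ suffices in the corollary. In particular, the exponent $2+\delta$ in Theorem 2 cannot be replaced by any number below one.

## 4 Conclusion

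For bounded linear predictors and leverages of order $s/n$, the collinearity test tolerates null models up to size $\sqrt{n\ln p}$. This limit is specific to the statistic. For polynomial $p$, Gaussian conversion extends testing at the Gaussian rate to $s=n/(\ln n)^{2+\delta}$, and no test can retain that rate on all designs when $s\gg n/\ln n$.

The exact power of the logarithm remains open. So do the best constant $\sigma$ and the power of the modified test when several predictors are omitted.

## Appendix A Technical Arguments

We write $\boldsymbol\eta$ for $\boldsymbol\eta^*$, $\operatorname{expit}(x)=1/(1+e^{-x})$, and $\varphi$ for the standard normal density. The letters $c,C$ denote positive constants that do not depend on $n,s,p$ or $L$, and may change from line to line.

### Standard Facts

Let $\mathbf P$ project onto $\mathcal V$, let $\boldsymbol\pi_i$ be its $i$-th column, and put $\kappa=\kappa(\mathcal V)$. Then $\sum_i\boldsymbol\pi_i\boldsymbol\pi_i^\top=\mathbf P$, $\|\boldsymbol\pi_i\|^2\le\kappa$, and $\boldsymbol\pi_i^\top\mathbf x=x_i$ for $\mathbf x\in\mathcal V$. Inverses, eigenvalues and densities are taken on $\mathcal V$.

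1. **Gaussian splitting.** Let $\mathbf G\sim\mathcal N(\boldsymbol\eta,h\mathbf P)$, and let $w_i>0$, $i\in I$, satisfy $\sum_{I}w_i\boldsymbol\pi_i\boldsymbol\pi_i^\top\preceq\mathbf P/h$. Then $\operatorname{diag}(1/w_i)-h\mathbf P_{II}\succeq0$. Adding Gaussian noise with this covariance to $\mathbf G_I$ gives independent $\mathcal N(\eta_i,1/w_i)$ variables. Likewise, one $\mathcal N(t,1/J)$ variable can be split into independent $\mathcal N(t,1/J_l)$ variables whenever $\sum_lJ_l\le J$.

2. **Contraction.** If $P$ is Gaussian with covariance $\boldsymbol\Sigma$ and $N=\mathcal N(\mathbf 0,7\boldsymbol\Sigma)$, then $\mathrm{KL}(Q*N\,\|\,P*N)\le\mathrm{KL}(Q\|P)/8$ for every law $Q$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [13, Chapter 5].

3. **Change of reference.** For any laws $Q,F,P$,
$$\mathrm{KL}(Q\|P)\le2\,\mathrm{KL}(Q\|F)+\ln\big(1+\chi^2(F\|P)\big).$$
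This follows by applying $\mathbb E_Qf\le\mathrm{KL}(Q\|F)+\ln\mathbb E_Fe^f$ to $f=\ln(dF/dP)$.

4. **Matrix concentration.** If $a_i$ are independent bounded real variables with $\mathbb Ee^{a_i}-1\le x$ for all $i$, then
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_ia_i\boldsymbol\pi_i\boldsymbol\pi_i^\top\Big)\ge y\Big]\le ne^{(x-y)/\kappa}.$$
Indeed, [14, Theorem 3.6] bounds the left side by $e^{-y/\kappa}\operatorname{tr}\exp\big(\sum_i\ln\mathbb Ee^{a_i\boldsymbol\pi_i\boldsymbol\pi_i^\top/\kappa}\big)$. By convexity, $e^{a_i\boldsymbol\pi_i\boldsymbol\pi_i^\top/\kappa}\preceq\mathbf I+\kappa^{-1}(e^{a_i}-1)\boldsymbol\pi_i\boldsymbol\pi_i^\top$. It remains to use $\ln\mathbf A\preceq\mathbf A-\mathbf I$.

### Proof of Theorem 1

In both parts $s=o(n^{2/3})$, since $\sqrt{n\ln p}=o(n^{5/8})$.

**An expansion of $R_j$.**

Put $\boldsymbol\epsilon=\mathbf D^{-1}(\mathbf Y-\boldsymbol\mu)$ and $\boldsymbol\xi=\boldsymbol\Pi\boldsymbol\epsilon$. By (1), the $\epsilon_i$ have uniformly bounded sixth moments, and the $D_{ii}$ are bounded above and away from zero. Since $\Pi_{ii}=\sup_{\mathbf x\in\mathbf D\mathcal V_{\mathcal S}}x_i^2/\|\mathbf x\|^2$, condition (2) gives $\Pi_{ii}\le Cs/n$. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E\xi_i^6\le C(s/n)^3$, and hence
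$$\|\boldsymbol\xi\|_\infty=o_{\mathbb P}(1),\qquad a:=\|\boldsymbol\xi\|_4^2=O_{\mathbb P}(s/\sqrt n).$$

Define $g_i(u)=\big(b'(\eta_i+u/D_{ii})-\mu_i\big)/D_{ii}-u$, so that $|g_i(u)|\le C_0u^2$ for $|u|\le1$. In terms of $\mathbf u=\mathbf D(\hat{\boldsymbol\eta}-\boldsymbol\eta)$, the score equations are
$$\mathbf u=\boldsymbol\xi-\boldsymbol\Pi\mathbf g(\mathbf u).$$
Consider the ball of vectors $\mathbf r\in\mathbf D\mathcal V_{\mathcal S}$ with $\|\mathbf r\|\le4C_0a$. On this ball $\|\mathbf r\|_\infty\le Ca\sqrt{s/n}=o_{\mathbb P}(1)$. With probability tending to one, every such $\mathbf r$ therefore satisfies
$$\|\mathbf g(\boldsymbol\xi+\mathbf r)\|\le2C_0\big(a+\|\mathbf r\|_\infty\|\mathbf r\|\big)\le4C_0a.$$
By Brouwer's theorem, $\mathbf r\mapsto-\boldsymbol\Pi\mathbf g(\boldsymbol\xi+\mathbf r)$ has a fixed point in the ball. By strict concavity of the log-likelihood, it corresponds to the MLE. Thus
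$$\|\mathbf u\|_\infty=o_{\mathbb P}(1),\qquad\|\mathbf u-\boldsymbol\xi\|+\|\mathbf u\|_4^2+\|\mathbf g(\mathbf u)\|=O_{\mathbb P}(s/\sqrt n). \tag{3}$$

The vector $\mathbf D^{-1}(\mathbf Y-\hat{\boldsymbol\mu})=\boldsymbol\epsilon-\mathbf u-\mathbf g(\mathbf u)$ is orthogonal to $\mathbf D\mathcal V_{\mathcal S}$. So the numerator of $R_j$ equals $\langle\boldsymbol\Pi^\perp\mathbf D\mathbf v_j,\boldsymbol\epsilon-\mathbf g(\mathbf u)\rangle$. Also $\hat D_{ii}/D_{ii}\to1$ in probability, uniformly in $i$, which gives
$$\|\hat{\boldsymbol\Pi}^\perp\hat{\mathbf D}\mathbf v_j\|=\min_{\mathbf x\in\mathcal V_{\mathcal S}}\|\hat{\mathbf D}(\mathbf v_j-\mathbf x)\|=(1+o_{\mathbb P}(1))\|\boldsymbol\Pi^\perp\mathbf D\mathbf v_j\|.$$
The other norm in the denominator is $(1+o_{\mathbb P}(1))\sqrt n$. Hence, uniformly in $j$,
$$\sqrt nR_j=(1+o_{\mathbb P}(1))\,\langle\mathbf d_j,\boldsymbol\epsilon-\mathbf g(\mathbf u)\rangle. \tag{4}$$

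**Showing (a).**

By (1), $\ln\mathbb Ee^{x\langle\mathbf d_j,\boldsymbol\epsilon\rangle}\le\frac{x^2}2(1+C|x|\|\mathbf d_j\|_\infty)$ whenever $|x|\|\mathbf d_j\|_\infty\le1$. For $x=O(\sqrt{\ln p})$, condition (2) gives $|x|\|\mathbf d_j\|_\infty\to0$. Chernoff's inequality and a union bound yield
$$\max_j|\langle\mathbf d_j,\boldsymbol\epsilon\rangle|\le(1+o_{\mathbb P}(1))\sqrt{2\ln p}.$$
By (3), $\|\mathbf g(\mathbf u)\|=o_{\mathbb P}(\sqrt{\ln p})$, so (4) proves the claim.

**Showing (b).**

Let $B=\lfloor n/(4s)\rfloor$, and choose $s-1$ disjoint blocks of $2B$ rows. They contain $m\sim n/2$ rows in total. The null predictors are the intercept and, for each block, the vector equal to $1$ on half of the block, $-1$ on its other half, and $0$ elsewhere. Take $\boldsymbol\eta=-M\mathbf 1$. Then $\mathbf D$ is scalar, and $\Pi_{ii}$ equals $1/n+1/(2B)$ on the blocks and $1/n$ elsewhere.

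Let one candidate $\mathbf v$ be the indicator of the union of the blocks. The others may be any vectors satisfying (2). For this candidate,
$$\mathbf d=\frac{\mathbf v-(m/n)\mathbf 1}{\sqrt{m(1-m/n)}},\qquad\|\mathbf d\|_\infty=O(n^{-1/2}),\qquad\sum_id_i\Pi_{ii}\sim\frac s{\sqrt n}.$$
We have $g_i(u)=\varsigma u^2/2+O(|u|^3)$, where $\varsigma=b'''(-M)/b''(-M)^{3/2}>0$. By (3),
$$\langle\mathbf d,\mathbf g(\mathbf u)\rangle=\frac\varsigma2\sum_id_i\xi_i^2+o_{\mathbb P}(s/\sqrt n).$$
The sum has mean $\sum_id_i\Pi_{ii}$. Its variance is at most $C\|\boldsymbol\Pi\operatorname{diag}(\mathbf d)\boldsymbol\Pi\|_F^2\le Cs/n$. Since $\langle\mathbf d,\boldsymbol\epsilon\rangle=O_{\mathbb P}(1)$, equation (4) gives $T_n\ge(1+o_{\mathbb P}(1))\varsigma^2s^2/(4n)$. This is of larger order than $\ln p$. ∎

### Proof of Theorem 2

Put $\gamma=1/(1+\delta)$. We use two lemmas, proved at the end of the Appendix.

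The first converts a coin into an exact Gaussian variable, with help from an auxiliary Gaussian variable. A *reading of precision $J$* is an observation with law $\mathcal N(t,1/J)$, and precision zero means no observation. A *plan* is a random object drawn in advance, with a law that does not depend on $t$.

**Lemma 1 (From a coin to a Gaussian)** *There is a constant $C_\gamma$ such that the following holds for each $\tau\in(0,1/2]$. There are $t_0,c_1>0$, a plan specifying a precision $J\ge0$, and a randomized rule that does not depend on $t$. The rule produces $X$ from the plan, a reading of precision $J$, and an independent $U\in\{-1,1\}$ with mean $\tanh t$. Moreover:*

*(i) $X\sim\mathcal N(\tau t,1)$ whenever $|t|\le t_0$;*

*(ii) $\sup_{|t|\le M}\chi^2\big(\operatorname{Law}(X)\,\|\,\mathcal N(\tau t,1)\big)<\infty$;*

*(iii) $\mathbb EJ\le C_\gamma\tau^3$ and $\mathbb E\exp(c_1J^\gamma)<\infty$.*

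The law of $X$ here is averaged over the plan. The rule produces precision $\tau^2$ about $t$, while consuming only $C_\gamma\tau^3$ on average.

Lemma 1 is exact only for small $t$, so we also need an accurate pilot value for each $\eta_i$. Fix $h>0$. The *exchange step* at row $i$ takes $\mathbf G\in\mathcal V$ and an independent $Y_i\sim\operatorname{Bernoulli}(\operatorname{expit}(\eta_i))$. With $\mathbf u=h\boldsymbol\pi_i$, it computes
$$\mathbf H=\mathbf G+Y_i\mathbf u,\qquad Y'\sim\operatorname{Bernoulli}\big(\operatorname{expit}(H_i-u_i/2)\big),\qquad\mathbf G'=\mathbf H-Y'\mathbf u.$$
The second lemma says that if coordinate $i$ is likely to be inaccurate, then this step reduces the divergence.

**Lemma 2 (Exchange step)** *Let $P=\mathcal N(\boldsymbol\eta,h\mathbf P)$. Let $Q,Q'$ be the laws of $\mathbf G,\mathbf G'$, with $\mathrm{KL}(Q\|P)<\infty$. Then $\mathcal D:=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q'\|P)\ge0$, and*
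$$Q\big[|G_i-\eta_i|\ge2t_0\big]\le C\big(\mathcal D+e^{-t_0^2/(2h\kappa)}\big),$$
*where $C$ depends only on $M$ and $t_0$.*

**The procedure.**

Call row $i$ *usable* if $Y_i\in\{0,1\}$. In both models, given the set of usable rows, their responses are independent Bernoulli variables with odds $e^{\eta_i}$.

Let $c_M=\operatorname{expit}(-M)\exp(-e^M)$. Fix $\tau$ so small that
$$\bar J:=C_\gamma\tau^3\le c_M\tau^2/128.$$
A constant $\lambda\in(0,1/2]$ will be chosen below. Let $R=\lceil C_ML\rceil$, where $C_M$ is large enough that $2^{-R}nM^2\le e^{-2L}/4$. Define
$$f_r=\frac1{2R}+2^{r-R-2}\quad(1\le r\le R),\qquad f_{R+1}=\frac14,\qquad\Lambda_r=\lambda f_r\bar J.$$
Then $\sum_{r\le R}f_r\le1$, $\Lambda_{r+1}\le2\Lambda_r$, and $\Lambda_r\ge c/L$.

Independently of each other and of the data, draw the following for every row:

- a round, equal to $r\le R$ with probability $f_r$, and no round otherwise;
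- a mark, present with probability $\lambda$;
- a uniform variable $O_i$ on $[0,1]$;
- a plan from Lemma 1, with precision $J_i$.

Start from $\mathbf G_1\sim\mathcal N(\mathbf 0,\mathbf P/\Lambda_1)$. The target law for $\mathbf G_r$ is $P_r:=\mathcal N(\boldsymbol\eta,\mathbf P/\Lambda_r)$. Round $r$ has five steps.

1. Draw $\boldsymbol\Gamma\sim\mathcal N(\mathbf 0,\mathbf P/\Lambda_r)$, and set $\mathbf G^\pm=\mathbf G_r\pm\boldsymbol\Gamma$. If $\mathbf G_r\sim P_r$, these are independent with law $P^\circ:=\mathcal N(\boldsymbol\eta,h\mathbf P)$, where $h=2/\Lambda_r$.

2. Visit the usable rows of round $r$ in index order. At an unmarked row, update $\mathbf G^+$ by the exchange step. At a marked row, let $\hat\eta_i$ be the current $G_i^+$ clipped to $[-M,M]$, and *keep* the row if $O_i\le|Y_i-\operatorname{expit}(\hat\eta_i)|$. Let $I$ be the set of kept rows.

3. Abort the procedure, with an arbitrary output, unless
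$$\sum_{i\in I}J_i\boldsymbol\pi_i\boldsymbol\pi_i^\top\preceq2\Lambda_r\mathbf P\qquad\text{and}\qquad\tau^2\sum_{i\in I}\boldsymbol\pi_i\boldsymbol\pi_i^\top\succeq32\Lambda_{r+1}\mathbf P. \tag{5}$$

4. Apply the map of Fact 1 to $\mathbf G^-$ with $w_i=J_i/4$, obtaining $z_i$ for each $i\in I$ with $J_i>0$. For each $i\in I$, apply Lemma 1 to $U_i=2Y_i-1$ and the reading $(z_i-\hat\eta_i)/2$, if there is one. From its output $X_i$, form $W_i=\hat\eta_i+2X_i/\tau$.

5. Fit $(W_i)_{i\in I}$ by least squares in $\mathcal V$. If the $W_i$ were independent $\mathcal N(\eta_i,4/\tau^2)$, the fit would be Gaussian with mean $\boldsymbol\eta$ and a known covariance, which is at most $\mathbf P/(8\Lambda_{r+1})$ by (5). Add Gaussian noise whose covariance is the difference. Then add $\mathcal N(\mathbf 0,7\mathbf P/(8\Lambda_{r+1}))$ noise to obtain $\mathbf G_{r+1}$.

Finally, put $\sigma^2=1/\Lambda_{R+1}=4/(\lambda\bar J)$. The output $\tilde{\mathbf Z}$ is $\mathbf G_{R+1}$ plus independent $\mathcal N(\mathbf 0,\sigma^2(\mathbf I_n-\mathbf P))$ noise.

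The keeping rule in Step 2 is the local case-control sampling of Fithian and Hastie [15]. It multiplies the odds by $e^{-\hat\eta_i}$. On a kept row, $U_i$ therefore has mean $\tanh t_i$, where $t_i=(\eta_i-\hat\eta_i)/2\in[-M,M]$.

**Showing that the procedure rarely aborts.**

The set $I$ contains every usable marked row of round $r$ with $O_i\le\operatorname{expit}(-M)$. These events are independent across rows and have probability at least $c_M\lambda f_r$. Apply Fact 4 to the negatives of their indicators. It gives
$$\sum_{I}\boldsymbol\pi_i\boldsymbol\pi_i^\top\succeq\tfrac12c_M\lambda f_r\mathbf P$$
except with probability $ne^{-c_M\lambda f_r/(8\kappa)}$. By the choice of $\tau$, this implies the second condition in (5).

For the first condition, take $\ell=(CL)^{1/\gamma}\ge1$, with $C$ so large that $\mathbb P[\max_iJ_i>\ell]\le e^{-L}/4$. This is possible by Lemma 1(iii). Put $u=c_2\ell^{\gamma-1}$. On $\{J\le\ell\}$ we have $uJ\le c_2J^\gamma$, so for a sufficiently small constant $c_2$,
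$$\mathbb E\big[(e^{uJ}-1)\mathbb I\{J\le\ell\}\big]\le u\bar J+u^2\,\mathbb E\big[J^2e^{c_2J^\gamma}\big]\le\tfrac32u\bar J.$$
Apply Fact 4 with $a_i=uJ_i\,\mathbb I\{J_i\le\ell,\ i\text{ is marked and in round }r\}$, $x=\frac32u\Lambda_r$ and $y=2u\Lambda_r$. The probability that $\max_iJ_i\le\ell$ and the first condition fails is at most $ne^{-u\Lambda_r/(2\kappa)}$.

Since $u\ge cL^{-\delta}$, the probability that some round aborts is at most
$$e^{-L}/4+2Rn\exp\big(-c/(\kappa L^{1+\delta})\big)\le e^{-L}/2, \tag{6}$$
provided $c_*$ is small enough.

**Showing that the divergence contracts.**

For the analysis, consider an auxiliary process that knows $\boldsymbol\eta$ and never aborts. If the first condition in (5) fails, it draws the $z_i$ independently from $\mathcal N(\eta_i,4/J_i)$. If the second fails, it draws $\mathbf G_{r+1}$ from $P_{r+1}$. It coincides with the actual procedure unless the latter aborts.

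Condition on the set of usable rows and on the assignment of rows to rounds. Different rounds then use independent data. Under this conditioning, let $K_r=\mathrm{KL}(\operatorname{Law}(\mathbf G_r)\|P_r)$ for the auxiliary process. Initially, $K_1=\Lambda_1\|\boldsymbol\eta\|^2/2\le nM^2$.

Fix a round $r$. Let $Q_i$ be the law of $\mathbf G^+$ just before row $i$ is visited, and let $\mathcal D_i$ be the corresponding decrease in Lemma 2. After the visit the law is $\lambda Q_i+(1-\lambda)Q_i'$. By convexity, the divergence from $P^\circ$ has fallen by at least $(1-\lambda)\mathcal D_i$. It starts at no more than $K_r$, so $\sum_i\mathcal D_i\le2K_r$.

Let $N_{\rm bad}$ count the visited marked rows with $|t_i|>t_0$. The mark of a row is independent of the current state, and clipping does not increase the error. Lemma 2 therefore gives
$$\mathbb EN_{\rm bad}\le C\lambda(2K_r+\rho_r),\qquad\rho_r:=ne^{-t_0^2\Lambda_r/(4\kappa)}. \tag{7}$$

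Let $\mathcal T$ record the marks, the values $\hat\eta_i$ and the set $I$. It is generated from $\mathbf G^+$ by a Markov kernel. If $\mathbf G_r\sim P_r$, it is independent of $\mathbf G^-$. Data processing and the chain rule give
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\mathbf G^-\mid\mathcal T)\,\|\,P^\circ\big)\le K_r. \tag{8}$$

Now fix $\mathcal T$. Marked responses never enter an exchange step. Hence the $U_i$, $i\in I$, are independent with means $\tanh t_i$, and they are independent of $\mathbf G^-$ and of the plans. Step 4 is thus a Markov kernel from $\mathbf G^-$ to $\mathbf W=(W_i)_{i\in I}$.

Suppose this kernel is given an input with law $P^\circ$. For every value of the plans, the readings are then independent and have exactly the required laws. This also holds when the first condition in (5) fails, by the definition of the auxiliary process. The plans are independent, so the output has a product law $F=\bigotimes_IF_i$.

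Put $F^*=\bigotimes_I\mathcal N(\eta_i,4/\tau^2)$. By Lemma 1, the factors of $F$ and $F^*$ agree when $|t_i|\le t_0$, and otherwise have bounded $\chi^2$ divergence. Therefore $\ln(1+\chi^2(F\|F^*))\le CN_{\rm bad}$. Fact 3, data processing, (7) and (8) yield
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\mathbf W\mid\mathcal T)\,\|\,F^*\big)\le2K_r+C_1\lambda(2K_r+\rho_r).$$
The constant $C_1$ does not depend on $\lambda$, and we now choose $\lambda=\min(1/2,1/C_1)$.

When the second condition in (5) holds, Step 5 maps $F^*$ to $P_{r+1}$, and its last operation divides the divergence by at least eight (Fact 2). When that condition fails, the conditional divergence of $\mathbf G_{r+1}$ is zero. Averaging over $\mathcal T$ and using convexity, we obtain
$$K_{r+1}\le K_r/2+\rho_r/8.$$
For small enough $c_*$, it follows that
$$K_{R+1}\le2^{-R}nM^2+ne^{-c/(\kappa L)}\le e^{-2L}/2.$$

By Pinsker's inequality, the auxiliary $\mathbf G_{R+1}$ is within $e^{-L}/2$ of $P_{R+1}$ in total variation. This holds for every value of the conditioning variables, and hence unconditionally. Adding the abort probability (6) completes the proof. ∎

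### Proof of Theorem 3

We use two priors with matching moments, a method from functional estimation [16, 17]. The mechanism is related to the failure of identification in short binary panels [18].

**The design.**

Let $B=\lfloor n/(2s)\rfloor\ge n/(4s)$. Form $s$ disjoint groups of $B$ rows, and call the remaining $n_0\ge n/2$ rows the reference set. Fix $a\in(0,1/2]$. The $k$-th null predictor equals $1$ on group $k$, $a/s$ on the reference set, and $0$ elsewhere. The candidate $\mathbf v_j$ is the indicator of the reference set.

With null coefficients $\theta_1,\dots,\theta_s$, whose average is $\bar\theta$, the linear predictor equals $\theta_k$ on group $k$ and $a\bar\theta+\beta_j^*$ on the reference set. The space $\mathcal V_j$ consists of the vectors that are constant on each of the $s+1$ cells. Thus $\kappa(\mathcal V_j)=1/B\le4s/n$, and
$$\|\mathbf w_j\|^2=\min_\theta\big\{sB\theta^2+n_0(1-a\theta)^2\big\}=\frac{sBn_0}{sB+a^2n_0}\ge\frac n8.$$

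**The priors.**

Let $g=(b')^{-1}$ be the link, and let $m\ge B$ be even. Take equally spaced points $x_0<\dots<x_{m+1}$ from $b'(-M/2)$ to $b'(M/2)$, and put $\ell=x_{m+1}-x_0$. Let $\Theta_0$ put mass $2^{-m}\binom{m+1}l$ on $g(x_l)$ for each even $l$. Define $\Theta_1$ in the same way using odd $l$.

Differences of order $m+1$ annihilate polynomials of degree $m$. So the first $m$ moments of $b'(\theta)$ agree under the two priors. In both models, $g^{(m+1)}(x)\ge m!/x^{m+1}$. The means $e_0,e_1$ of the two priors therefore satisfy
$$|e_0-e_1|\ge2^{-m}\Big(\frac\ell{m+1}\Big)^{m+1}\frac{m!}{e^{M(m+1)}}\ge e^{-Cm}.$$

Under the null, draw the $\theta_k$ independently from $\Theta_0$. Under the alternative, draw them from $\Theta_1$ and set $\beta_j^*=\beta_n:=a(e_0-e_1)$. Both choices satisfy (1).

**Showing that the two mixtures are close.**

In both cases the linear predictor on the reference set has mean $ae_0$ and variance at most $a^2M^2/s$. Replace it by the constant $ae_0$. Under (1), the divergence between two response laws is at most a constant times the squared difference of their natural parameters. By Pinsker's inequality and convexity, the replacement changes each mixture by at most $Ca\sqrt{n/s}$ in total variation.

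It remains to compare the $s$ independent groups. In the logistic model, each outcome of a group has a probability that is a polynomial of degree $B\le m$ in $b'(\theta)$. The two laws are therefore equal.

In the Poisson model the group total is sufficient, and has law $\operatorname{Poisson}(Bx)$ with $x=b'(\theta)$. The $(m+1)$-th derivative in $x$ of this probability vector has $\ell_1$ norm at most $(2B)^{m+1}$. By the integral formula for finite differences, the two mixtures for one group are within $(B\ell/(m+1))^{m+1}$ in total variation.

The distance between the two laws of $\mathbf Y$ is thus at most
$$Ca\sqrt{n/s}+s\Big(\frac{B\ell}{m+1}\Big)^{m+1}, \tag{9}$$
and the second term is absent in the logistic model. The two errors of any test sum to at least one minus this distance.

Put $\omega=(\ln n)/B\to\infty$. Take $a=1/\ln n$ and an even $m\sim(\ln n)/\sqrt{\ln\omega}$. Then $m/B\to\infty$ and $m\ln(m/B)\gg\ln n$, so (9) tends to zero. Also $m=o(\ln n)$, so $|\beta_n|=n^{-o(1)}$.

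For the last assertion, $B$ is bounded. Take the even $m\in\{B,B+1\}$ and a sufficiently small constant $a$. ∎

### Proof of Lemma 1

The construction is a form of Bernoulli factory [19]. It combines unbiased estimation by Fourier deconvolution [20], a cutoff function of Ingham's type [21], and the Poisson estimator of an exponential [22]. We describe it using several independent readings. By Fact 1, these can be obtained from a single reading whose precision $J$ is the sum of theirs.

**Bounded unbiased variables.**

Let $\gamma'=2\gamma/(1+\gamma)<1$. Take $a_k\propto k^{-1/\gamma'}$ with $\sum_{k\ge1}a_k=1$. Let $\varrho$ be the convolution of the uniform laws on $[-a_k,a_k]$, and let $H$ be the convolution of $\varrho$ with the function $x\,\mathbb I\{|x|\le2\}$. Then $H$ is odd, and $H(x)=x$ on $[-1,1]$.

The Fourier transform of $\varrho$ is $\prod_k\sin(a_k\omega)/(a_k\omega)$. For large $\omega$, at least a constant multiple of $\omega^{\gamma'}$ of its factors have modulus at most $1/2$. Hence, for some $c_3>0$,
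$$H(x)=\int_0^\infty A(\omega)\sin(\omega x)\,d\omega,\qquad|A(\omega)|\le Ce^{-c_3\omega^{\gamma'}}.$$

Draw $\omega$ from the density $|A(\omega)|e^{c_3\omega^{\gamma'}/2}/A_0$, where $A_0\ge1$ is the normalizing constant. Put $\mathcal J=A_0^2\omega^{2-\gamma'}/c_3$. If $z\sim\mathcal N(x,1/\mathcal J)$ given $\omega$, then
$$\mathbb E\big[\operatorname{sign}(A(\omega))\sin(A_0\omega z)\big]=H(A_0x)/A_0=x\qquad\text{for }|x|\le1/A_0.$$
Since $(2-\gamma')\gamma=\gamma'$, the variable $\mathcal J^\gamma$ has a finite exponential moment of some positive order.

By rescaling, for any $a\ne0$ a reading of precision $a^2\mathcal J$ yields a variable in $[-1,1]$ whose mean is $at$ whenever $|at|\le1/A_0$. Call it an *$a$-coin*. All coins below are independent and have $|a|\le\tau^{-2}$. We set $t_0=\tau^2/A_0$, and assume for now that $|t|\le t_0$.

**Correcting the mean of $U$.**

Write $t-\tanh t=\sum_{k\ge3}\alpha_kt^k$. Here $\sum_k|\alpha_k|=\tan1-1<1$. Select $k$ with probability $|\alpha_k|\tau^{2k}$, and select nothing with the remaining probability. If $k$ is selected, add to $U$ the product of $\operatorname{sign}(\alpha_k)$ and $k$ independent $\tau^{-2}$-coins.

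The resulting variable $U^*$ lies in $[-2,2]$ and has mean $t$. The mean precision used is at most $\sum_{k\ge3}k\tau^{2k-4}\,\mathbb E\mathcal J\le C\tau^2$.

**The rejection step.**

For $x\ne0$, put
$$m=\lceil6\tau|x|\rceil,\qquad y=\tau x/m,\qquad\rho=6|y|\le1.$$
Draw $x$ from the density proportional to $\varphi(x)(1+\rho)^m$. This density is at most $\varphi(x)e^{6\tau|x|}$.

Given $x$, consider $m$ independent checks, each performed with probability $2\rho/(1+\rho)$. Check $k$ draws $N_k\sim\operatorname{Poisson}(1)$ and a uniform $v_k$ on $[0,1]$, and forms
$$\Xi_k=\frac e6\operatorname{sign}(x)\,U_k^*\prod_{l=1}^{N_k}(v_k\xi_{kl}).$$
Here the $\xi_{kl}$ are $y$-coins, $U_1^*=U^*$, and $U_k^*$ is a $1$-coin for $k\ge2$. Then $|\Xi_k|\le1$ and
$$\rho\,\mathbb E[\Xi_k\mid x]=e\,yt\int_0^1e^{vyt-1}\,dv=e^{yt}-1.$$

A performed check fails with probability $(1-\Xi_k)/2$. If no check fails, output $X=x$. Otherwise, output $\tau$ times a fresh reading of precision $\tau^2$, which has law $\mathcal N(\tau t,1)$.

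Given $x$, the probability that check $k$ does not fail is
$$1-\frac{\rho}{1+\rho}\big(1-\mathbb E[\Xi_k\mid x]\big)=\frac{e^{yt}}{1+\rho}.$$
An accepted $x$ therefore has density proportional to $\varphi(x)e^{\tau xt}$, which is again the $\mathcal N(\tau t,1)$ law. This proves (i).

For arbitrary $t$, the density of $X$ is at most $\varphi(x)e^{6\tau|x|}+\varphi(x-\tau t)$. This proves (ii).

**The precision used.**

The plan consists of $x$, the set of performed checks, the $N_k$, the index selected for $U^*$, and the frequencies $\omega$ of all coins. Precision is reserved only for the performed checks, and for the fresh reading if at least one check is performed. Thus $J$ is determined by the plan.

Given $x$, the expected number of performed checks is at most $2\rho m=12\tau|x|$. Including the fresh reading, each uses a mean precision of at most $C(y^2+\tau^2+\mathbb I\{m\ge2\})$. Since $\mathbb I\{m\ge2\}\le36\tau^2x^2$,
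$$\mathbb E[J\mid x]\le C\tau^3|x|(1+x^2),$$
with $C$ depending only on $\gamma$. Integrating over $x$ gives $\mathbb EJ\le C_\gamma\tau^3$.

Finally, let $N$ be the total number of coins. It has a finite exponential moment of some positive order, because $m$ has Gaussian tails, the $N_k$ are Poisson, and the selected index has geometric tails. By subadditivity,
$$J^\gamma\le1+\tau^{-4}\sum_{l\le N}\mathcal J_l^\gamma,$$
where the $\mathcal J_l$ are independent copies of $\mathcal J$, independent of $N$. As $c_1\downarrow0$, we have $\mathbb E\exp(c_1\tau^{-4}\mathcal J^\gamma)\to1$. Hence $\mathbb E\exp(c_1J^\gamma)<\infty$ for small $c_1$, which completes (iii). ∎

### Proof of Lemma 2

If $u_i=hP_{ii}=0$, then $\mathbf u=\mathbf 0$ and $G_i=\eta_i=0$, so there is nothing to prove. Assume $u_i>0$.

If $\mathbf G\sim P$, the conditional log-odds of $Y_i$ given $\mathbf H$ equal
$$\eta_i+\frac{\|\mathbf H-\boldsymbol\eta\|^2-\|\mathbf H-\mathbf u-\boldsymbol\eta\|^2}{2h}=H_i-\frac{u_i}2.$$
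The exchange step resamples from this conditional law, and so it preserves $P$.

Now let $\mathbf G$ have law $Q$, with density $f$, and put $\mu=\operatorname{expit}(\eta_i)$. Then $\mathbf H$ has density $\bar f(\mathbf H)=\mu f(\mathbf H-\mathbf u)+(1-\mu)f(\mathbf H)$. The conditional probability that $Y_i=1$ is $r(\mathbf H)=\mu f(\mathbf H-\mathbf u)/\bar f(\mathbf H)$.

Apply the chain rule to $(\mathbf H,Y_i)$, data processing to $\mathbf H\mapsto\mathbf G'$, and Pinsker's inequality to the conditional law of $Y_i$. This gives
$$\mathcal D\ge\int\zeta(\mathbf H)\,d\mathbf H,\qquad\zeta(\mathbf H):=2\bar f(\mathbf H)\big(r(\mathbf H)-\operatorname{expit}(H_i-u_i/2)\big)^2.$$

Suppose that $H_i-\eta_i\ge t_0+u_i$, so that $\operatorname{expit}(H_i-u_i/2)\ge\operatorname{expit}(\eta_i+t_0)$. If $f(\mathbf H)>e^{-t_0/2}f(\mathbf H-\mathbf u)$, then $r(\mathbf H)\le\operatorname{expit}(\eta_i+t_0/2)$, and consequently $\zeta(\mathbf H)\ge cf(\mathbf H)$. In either case,
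$$f(\mathbf H)\le e^{-t_0/2}f(\mathbf H-\mathbf u)+C\zeta(\mathbf H).$$

Let $F(z)=Q[G_i-\eta_i\ge z]$. For $z\ge t_0$, integration over $\{H_i-\eta_i\ge z+u_i\}$ gives
$$F(z+u_i)\le e^{-t_0/2}F(z)+C\mathcal D.$$
Iterate this $\lfloor t_0/u_i\rfloor$ times, starting at $z=t_0$. Since $u_i\le h\kappa$, we obtain
$$F(2t_0)\le e^{t_0/2}e^{-t_0^2/(2h\kappa)}+\frac{C\mathcal D}{1-e^{-t_0/2}}.$$
The lower tail follows from the symmetry $(\mathbf G,\boldsymbol\eta,Y_i)\mapsto(-\mathbf G,-\boldsymbol\eta,1-Y_i)$, which maps $\mathbf G'$ to $-\mathbf G'$ in law. ∎

## References

[1] Botev, Z., Mathur, A., Moka, S., Penev, S.: A collinearity test statistic for hypothesis testing in high-dimensional generalized linear models. Preprint, doi:10.21203/rs.3.rs-11203411/v1 (2026)

[2] Portnoy, S.: Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. The Annals of Statistics **16**, 356–366 (1988)

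[3] He, X., Shao, Q.-M.: On parameters of increasing dimensions. Journal of Multivariate Analysis **73**, 120–135 (2000)

[4] Grama, I., Nussbaum, M.: Asymptotic equivalence for nonparametric generalized linear models. Probability Theory and Related Fields **111**, 167–214 (1998)

[5] Brown, L.D., Zhang, C.-H.: Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. The Annals of Statistics **26**, 279–287 (1998)

[6] Cattaneo, M.D., Jansson, M., Ma, X.: Two-step estimation and inference with possibly many included covariates. The Review of Economic Studies **86**, 1095–1122 (2019)

[7] Fan, Y., Demirkaya, E., Lv, J.: Nonuniformity of p-values can occur early in diverging dimensions. Journal of Machine Learning Research **20**(77), 1–33 (2019)

[8] Koltchinskii, V.: Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. The Annals of Statistics **50**, 2386–2415 (2022)

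[9] Sur, P., Candès, E.J.: A modern maximum-likelihood theory for high-dimensional logistic regression. Proceedings of the National Academy of Sciences **116**, 14516–14525 (2019)

[10] Lou, M., Bresler, G., Pananjady, A.: Computationally efficient reductions between some statistical models. arXiv:2402.07717 (2024)

[11] Barber, R.F., Janson, L.: Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. The Annals of Statistics **50**, 2514–2544 (2022)

[12] Cordeiro, G.M., McCullagh, P.: Bias correction in generalized linear models. Journal of the Royal Statistical Society, Series B **53**, 629–643 (1991)

[13] Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer, Cham (2014)

[14] Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12**, 389–434 (2012)

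[15] Fithian, W., Hastie, T.: Local case-control sampling: efficient subsampling in imbalanced data sets. The Annals of Statistics **42**, 1693–1724 (2014)

[16] Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields **113**, 221–253 (1999)

[17] Wu, Y., Yang, P.: Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory **62**, 3702–3720 (2016)

[18] Chamberlain, G.: Binary response models for panel data: identification and information. Econometrica **78**, 159–168 (2010)

[19] Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Transactions on Modeling and Computer Simulation **4**, 213–219 (1994)

[20] Stefanski, L.A.: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics – Theory and Methods **18**, 4335–4358 (1989)

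[21] Ingham, A.E.: A note on Fourier transforms. Journal of the London Mathematical Society **9**, 29–32 (1934)

[22] Beskos, A., Papaspiliopoulos, O., Roberts, G.O., Fearnhead, P.: Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. Journal of the Royal Statistical Society, Series B **68**, 333–382 (2006)
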